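# A short proof of almost global stability for the Givens parametrized eigenspace ODE with a generic covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the ordinary differential equation (ODE) associated with the Givens parametrized algorithm for estimating $m$ dominant eigenvectors, when the $m$ largest eigenvalues are simple. Delmas stated that the parameters of these eigenvectors are globally asymptotically stable. Taken literally this is false: we give a $3\times3$ covariance matrix for which an open set of initial points leads to a wrong eigenvector. We prove a corrected statement, for all $m$ at once, from one Hessian identity and two differential inequalities. Almost every trajectory converges exponentially to the desired eigenvectors, unless a block of its angles converges to a singular point of the parametrization. Under an explicit condition on the matrix, which holds for almost every eigenbasis, the exceptional initial points form a closed set of measure zero.

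## 1. Introduction

Dominant eigenvectors of a covariance matrix can be estimated adaptively by maximizing Rayleigh quotients under orthonormality constraints. Regalia [12] removed the constraints by describing the vectors with Givens angles, which gives a cascade of stochastic gradient algorithms. Delmas [4] studied the associated ODE. His main stability statement [4, Result 1], on which his performance analysis rests, is that the maximizing angles are globally asymptotically stable.

The argument in [4] is written for two eigenvectors and has two gaps. It treats stationary angles as stationary points of the Rayleigh quotient, although the parametrization has singular points which create further equilibria (see [8] for this phenomenon in general). It also passes from attraction by the set of equilibria to attraction by the maximizers. We know of no later proof.

General results on cascades come closest. A first group [1,13] establishes almost global stability when the unstable equilibria are isolated. In particular, Welde, Kvalheim and Kumar [13] treat triangular systems with hyperbolic equilibria by means of chain recurrence and stable manifolds. These hypotheses fail here for every matrix of order at least four. A second group [2,3,5] allows continua of equilibria and uses the Łojasiewicz inequality, but does not select the limit. Finally, avoidance of strict saddles is usually deduced from the center-stable manifold theorem [7,11].

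Our aim is a direct proof of the stability statement in a form which is true. We assume that the $m$ largest eigenvalues are simple. We show that the asymptotically stable equilibria are exactly the maximizers at which the parametrization is regular, and that almost every trajectory reaches one of them unless a block of its angles converges to a singular point. Under the generic condition (H) of Section 2, the maximizers attract almost every trajectory. Thus we add two qualifications to the wording of [4]: a null set of initial points is excluded, and so are exceptional matrices. We show that neither can simply be dropped.

The simplification is to examine only the first block of angles that fails to converge correctly. This requires no Lyapunov function for the coupled system, no computation of cross derivatives, no chain recurrence and no invariant manifold. Beyond textbook facts, only the Łojasiewicz gradient inequality is quoted.

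Section 2 sets up the ODE and Section 3 contains the whole stability proof. Section 4 discusses the two qualifications, and Appendix A shows that (H) is generic.

Throughout, $e_j$ is the $j$th coordinate vector, $\mathrm{sp}$ denotes linear span and $\|\cdot\|$ the Euclidean or operator norm. The lower right $k\times k$ corner of a matrix $A$ is $A_{[k]}$, and $L_k$ is the span of the last $k$ coordinate vectors. A null set is a set of Lebesgue measure zero.

## 2. Parametrization and associated ODE

Let $\Gamma$ be a real symmetric $n\times n$ matrix, let $1\le m<n$, and let the eigenvalues satisfy

$$\lambda_1>\dots>\lambda_m>\lambda_{m+1}\ge\dots\ge\lambda_n. \tag{1}$$

Positivity is never used, so the smallest eigenvalues are handled by changing $\Gamma$ into $-\Gamma$.

For $\theta\in\mathbb R^{d-1}$, put $c_j=\cos\theta_j$, $s_j=\sin\theta_j$, $u_1=e_1\in\mathbb R^d$ and

$$w_j=-s_ju_j+c_je_{j+1},\qquad u_{j+1}=c_ju_j+s_je_{j+1},\qquad 1\le j<d. \tag{2}$$

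Set $W(\theta)=[w_1,\dots,w_{d-1}]$ and $p(\theta)=u_d$. The orthogonal matrix $[W,p]$ is the Givens product of [4, Eq. (5)], and $p$ ranges over the whole unit sphere. The vector $w_j$ depends only on $\theta_1,\dots,\theta_j$ and lies in $\mathrm{sp}\{e_1,\dots,e_{j+1}\}$. Differentiating (2) gives, as in [4,12],

$$\partial_jp=c_{j+1}\cdots c_{d-1}\,w_j. \tag{3}$$

We call $\theta$ *regular* if $c_2\cdots c_{d-1}\neq0$, and *singular* otherwise. Empty products equal 1.

The parameter of the algorithm is $\Theta=(\Theta_1,\dots,\Theta_m)$, with blocks $\Theta_i\in\mathbb R^{n-i}$. Its $i$th eigenvector estimate is

$$q_i=W(\Theta_1)\cdots W(\Theta_{i-1})\,p(\Theta_i).$$

The block $\Theta_i$ is updated along $\frac12\nabla_{\Theta_i}(q_i^Tx)^2$, where $\mathrm E[xx^T]=\Gamma$. Define

$$F_A(\theta)=\tfrac12\,p(\theta)^TAp(\theta),\qquad \Gamma_1=\Gamma,\qquad \Gamma_{i+1}=W(\Theta_i)^T\Gamma_iW(\Theta_i).$$

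Since $\frac12q_i^T\Gamma q_i=F_{\Gamma_i}(\Theta_i)$, the associated ODE [4, Eq. (8)] is

$$\dot\Theta_i=\nabla F_{\Gamma_i}(\Theta_i),\qquad i=1,\dots,m. \tag{4}$$

Its field is smooth and periodic, so its solutions exist for all time.

We call $\Theta$ a *maximizer* if each $\Theta_i$ maximizes $F_{\Gamma_i}$. Equivalently, each $q_i$ is an eigenvector of $\Gamma$ for $\lambda_i$. A maximizer is *regular* if all its blocks are. When the first $i-1$ blocks are maximizing, $\Gamma_i$ has eigenvalues $\lambda_i,\dots,\lambda_n$, so its largest eigenvalue is simple.

Finally, a symmetric matrix $A$ of order $d$ is *admissible* if, for $1\le k\le d-2$, the largest eigenvalue of $A_{[k]}$ is not an eigenvalue of $A_{[k+1]}$. The last part of our result uses the following condition.

**(H)** At every maximizer, the matrices $\Gamma_1,\dots,\Gamma_m$ are admissible.

## 3. Stability of the coupled equations

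### 3.1. Stationary points of one block

Let $A$ be symmetric with a simple largest eigenvalue, and let $\theta$ be a stationary point of $F_A$. We call it a *strict saddle* if the Hessian there has a positive eigenvalue. At this point, put $\lambda=p^TAp$ and $b=(A-\lambda I)p$, so that $b\perp p$. Subtracting $\lambda I$ from $A$ changes $F_A$ by a constant. Hence

$$0=\partial_jF_A=b^T\partial_jp,\qquad 
\partial_j\partial_kF_A=(\partial_jp)^T(A-\lambda I)\,\partial_kp+b^T\partial_j\partial_kp. \tag{5}$$

Suppose first that $\theta$ is regular. By (3), the vectors $\partial_jp$ form a basis of $p^\perp$. Thus $b=0$, and the Hessian represents the quadratic form of $A-\lambda I$ on $p^\perp$. It is negative definite if $\lambda$ is the largest eigenvalue. Otherwise the dominant eigenvector lies in $p^\perp$, and $\theta$ is a strict saddle.

Suppose now that $\theta$ is singular, and let $l\ge2$ be the largest index with $c_l=0$. Then $u_{l+1}=\pm e_{l+1}$. Varying $\theta_1$ therefore leaves $p$ unchanged, so $\theta$ is not a strict local maximum. Moreover, $w_{l+1},\dots,w_{d-1},p$ form an orthonormal basis of $L_{d-l}$, and (3) and (5) give $b\perp w_l,\dots,w_{d-1}$.

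Assume that this singular point is not a strict saddle, so that its Hessian is negative semidefinite. By (3),

$$\partial_{l-1}p=\partial_{l-1}^2p=0,\qquad \partial_l\partial_{l-1}p=-s_lc_{l+1}\cdots c_{d-1}\,w_{l-1}\ne0 .$$

The diagonal entry $\partial_{l-1}^2F_A$ is zero. Semidefiniteness then forces $\partial_l\partial_{l-1}F_A=0$, that is, $b\perp w_{l-1}$. It follows that

$$b\in\mathrm{sp}\{w_1,\dots,w_{l-2}\}\subset\mathrm{sp}\{e_1,\dots,e_{l-1}\}.$$

Since $p\in L_{d-l}$, this makes $\lambda$ an eigenvalue of both $A_{[d-l]}$ and $A_{[d-l+1]}$.

For $j,k>l$, the last term of (5) vanishes because $\partial_j\partial_kp\in L_{d-l}$. So the form of $A-\lambda I$ is nonpositive on $L_{d-l}\cap p^\perp$, and $\lambda$ is the largest eigenvalue of $A_{[d-l]}$. Hence $A$ is not admissible. We have proved the following.

**Property 1.** *Let $A$ be symmetric with a simple largest eigenvalue. A regular stationary point of $F_A$ is either a maximizer with negative definite Hessian or a strict saddle. A singular stationary point is never a strict local maximum, and it is a strict saddle if $A$ is admissible.*

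### 3.2. Convergence of one perturbed block

We combine an exponential correction of the cost, as in [4], with the length estimate of Łojasiewicz. The conclusion is a special case of results in [3,5].

The gradient inequality [10] states that if $F$ is real analytic near $x$, there are $K>0$ and $\alpha\in[\frac12,1)$ such that

$$|F(y)-F(x)|^\alpha\le K\|\nabla F(y)\|\quad\text{for all } y \text{ near } x.$$

Let $F=F_A$, and let a $C^1$ curve $\theta(t)$, $t\geq 0$, satisfy

$$\|\dot\theta-\nabla F(\theta)\|\le\varepsilon(t)=Ce^{-\nu t},\qquad C,\nu>0. \tag{6}$$

Put $g=\|\nabla F(\theta)\|$ and $V=F(\theta)-\varepsilon^2/(2\nu)$. Then

$$\dot V\ge g^2-g\varepsilon+\varepsilon^2\ge\tfrac14(g+\varepsilon)^2. \tag{7}$$

So the bounded function $V$ increases strictly to a limit $V_\infty$, and $F(\theta(t))\to V_\infty$. The level set $\{F=V_\infty\}$ is compact modulo $2\pi$ and $\theta(t)$ approaches it. One pair $(K,\alpha)$ therefore serves for all large $t$. As $2\alpha\ge1$, we get for large $t$

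$$(V_\infty-V)^\alpha\le Kg+\big(\varepsilon^2/(2\nu)\big)^\alpha\le K'(g+\varepsilon).$$

Together with (7), this gives

$$-\frac{\mathrm d}{\mathrm dt}(V_\infty-V)^{1-\alpha}\ge\frac{1-\alpha}{4K'}\,(g+\varepsilon).$$

Hence $g+\varepsilon$ is integrable. Since $\|\dot\theta\|\le g+\varepsilon$, the curve converges. The integrable function $g$ then has a limit, which must be zero.

**Property 2.** *Every curve satisfying (6) converges to a stationary point of $F_A$.*

### 3.3. Trajectories attracted by unstable equilibria

We evaluate a quadratic form on the difference of two solutions. This device comes from the theory of cone conditions [9,14], and a related comparison of two trajectories appears in [6]. The final covering step is that of [11].

Let $\dot x=h(x)$ have a smooth periodic field. Let $x_*$ be an equilibrium whose Jacobian $G$ satisfies $Gv=av$, with $a>0$ and $v\ne0$ real. Choose $\mu\in(0,a)$ such that $2\mu$ is not the sum of two eigenvalues of $G$, equal or not. The Lyapunov equation

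$$G^TS+SG=2\mu S+I$$

then has a unique solution, which is symmetric. It satisfies $2(a-\mu)\,v^TSv=\|v\|^2$, so $v^TSv>0$.

Take a closed ball $B$ centered at $x_*$ on which $2\|S\|\,\|Dh-G\|\le1$. Let $Z$ be the closed set of points whose forward trajectories stay in $B$. The difference $\delta$ of two such trajectories obeys $\dot\delta=G\delta+r$, with $2\|S\|\,\|r\|\le\|\delta\|$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\,\delta^TS\delta=2\mu\,\delta^TS\delta+\|\delta\|^2+2\delta^TSr\ge2\mu\,\delta^TS\delta. \tag{8}$$

Since $\delta$ is bounded, (8) forces $\delta(0)^TS\delta(0)\le0$. Thus $Z$ meets each line parallel to $v$ at most once, and $Z$ is null by Fubini's theorem.

The interiors of countably many such balls cover all equilibria of this kind. A trajectory converging to one of these equilibria lies in one of the corresponding sets $Z$ at some integer time. The flow maps are diffeomorphisms and preserve null sets, which gives the following.

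**Property 3.** *The initial points whose trajectories converge to an equilibrium at which the Jacobian has a positive eigenvalue form a null set.*

### 3.4. The coupled equations

The first $i$ equations of (4) form an autonomous system $\Sigma_i$. Its Jacobian is block triangular, with the Hessians $\nabla^2F_{\Gamma_j}(\Theta_j)$, $j\le i$, on the diagonal. At a regular maximizer these are negative definite by Property 1. By Lyapunov's linearization theorem, regular maximizers of $\Sigma_i$ are exponentially stable.

Consider any other equilibrium of (4), and its first block $\Theta_{i*}$ which is not a regular maximizer. Keep the earlier blocks at their equilibrium values, so that block $i$ follows the gradient of a fixed function $F$. By Property 1, there are points $\theta\ne\Theta_{i*}$, arbitrarily close to $\Theta_{i*}$, with $F(\theta)\ge F(\Theta_{i*})$. The trajectory from such a point either stays fixed or strictly increases $F$, so it cannot converge to $\Theta_{i*}$. This equilibrium is not asymptotically stable.

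Now take a trajectory which does not converge to a regular maximizer. Let $i$ be the first index such that $(\Theta_1,\dots,\Theta_i)$ does not converge to a regular maximizer of $\Sigma_i$. The earlier blocks converge exponentially, so $\Gamma_i(t)$ converges exponentially to a matrix $A$ with eigenvalues $\lambda_i,\dots,\lambda_n$. Since $\nabla F_A$ is linear in $A$ with bounded coefficients, $\Theta_i$ satisfies (6).

By Properties 2 and 1, the block $\Theta_i$ converges to a stationary point of $F_A$ which is a strict saddle or is singular. Under (H), it is a strict saddle in either case. At a strict saddle, the triangular Jacobian of $\Sigma_i$ has a positive eigenvalue. Property 3 then places the initial value of the first $i$ blocks in a fixed null set, and so places $\Theta(0)$ in a null set. There are only $m$ choices of $i$.

Lastly, a maximizing block is not a strict saddle, so under (H) it is regular. The union of the basins of the regular maximizers is open, because these points are asymptotically stable. This completes the proof of the main result.

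**Result 1.** *Assume (1).*

1. *The asymptotically stable equilibria of (4) are exactly the regular maximizers, and they are exponentially stable.*
2. *From almost every initial point, either the solution converges exponentially to a regular maximizer, or one of its blocks converges to a singular point.*
3. *If (H) holds, every maximizer is regular, and the solution converges exponentially to a maximizer from every initial point outside a closed null set. In particular, each $q_i(t)$ then tends to a unit eigenvector for $\lambda_i$.*

## 4. Role of the hypotheses

*Exceptional initial points.* For every $\Gamma$ satisfying (1), a first block started at a minimizer of $F_\Gamma$ stays there. So the maximizers never attract all initial points.

For $n\ge3$, the parametrization also creates equilibria of its own. In the first block, $\theta_{n-1}=\pi/2$ gives $p=e_n$. By (3), such a point is stationary as soon as $u_{n-1}^T\Gamma e_n=0$, whether or not $e_n$ is an eigenvector. For $n\ge4$, this equation has infinitely many solutions modulo $2\pi$. Some equilibria are therefore not isolated, which is why [1,13] do not apply.

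*Exceptional matrices.* Take $\Gamma=\mathrm{diag}(3,1,2)$. Then $q_1=(c_1c_2,\ s_1c_2,\ s_2)^T$ and $F_\Gamma=1+\frac12c_2^2\cos2\theta_1$, which has a regular maximizer at the origin. The first block obeys

$$\dot\theta_1=-c_2^2\sin2\theta_1,\qquad \dot\theta_2=-s_2c_2\cos2\theta_1 .$$

Start in the open set

$$\Omega=\{\cos2\theta_1<0,\ \ |\sin2\theta_1|<s_2^2\},$$

which contains $(5\pi/12,5\pi/12)$. Both $\sin2\theta_1$ and $s_2^2$ solve $\dot y=-2c_2^2\cos(2\theta_1)\,y$. Their ratio is thus a constant $\kappa$ with $|\kappa|<1$, and by continuity $\cos2\theta_1\le-\sqrt{1-\kappa^2}$ for all $t\ge0$. For $y=s_2^2>0$, this gives

$$\dot y\ge2\sqrt{1-\kappa^2}\;y(1-y).$$

Hence $y\to1$ and $q_1\to\pm e_3$, an eigenvector for the second eigenvalue.

Part 3 of Result 1 is therefore false if (H) is simply omitted. Restricting the angles to $]-\pi/2,\pi/2[$, as in [4], does not help, because that square is invariant in this example.

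*Scope of condition (H).* For $n=3$, the condition reduces to $(\Gamma)_{2,3}\ne0$. It covers the $3\times3$ AR(1) and MA(1) examples of [4] whenever their parameter is nonzero. In any dimension we have the following, proved in Appendix A.

**Result 2.** *Let $\Lambda$ be a diagonal matrix whose entries satisfy (1). Then $O\Lambda O^T$ satisfies (H) for Haar almost every orthogonal matrix $O$.*

Repeated noise eigenvalues are allowed here. For any covariance matrix satisfying (1), a single uniformly random orthogonal change of the data coordinates ensures (H) with probability one.

## 5. Conclusion

We have derived the stability of the Givens parametrized ODE from the identity (5) and the inequalities (7) and (8). Under (1) and the generic condition (H), the desired eigenvectors attract almost every trajectory at an exponential rate, while the unqualified global statement is false. Condition (H) is sufficient, and we do not claim that it is necessary.

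The proof also shows that, at a regular maximizer, all eigenvalues of the derivative of the mean field are negative. This is the spectral condition needed in the performance analysis of [4, Section 4]. The passage from the ODE to the stochastic recursion is a separate question, which we have not treated.

## Appendix A. Proof of Result 2

Let $A$ be symmetric of order $d$, with a fixed spectrum, a simple largest eigenvalue and a Haar distributed eigenbasis. Let $\mu_k$ be the largest eigenvalue of $A_{[k]}$. We show by induction on $k\le d-2$ that, almost surely, $\mu_k$ is not an eigenvalue of $A_{[k+1]}$.

First, $\mu_k$ is almost surely simple. This is clear for $k=1$. For $k>1$, a multiple $\mu_k$ would have an eigenvector with first entry zero. This would give $\mu_{k-1}=\mu_k$, contrary to the preceding step. Let $z$ be a unit eigenvector of $A_{[k]}$ for $\mu_k$, let $\tilde z\in L_k$ be $z$ padded with zeros, and put $b=(A-\mu_kI)\tilde z\in L_k^\perp$.

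Next, $b\ne0$ almost surely. Indeed, almost surely every sum $M$ of eigenspaces of $A$ satisfies

$$\dim(M\cap L_k)=\max(0,\ \dim M+k-d).$$

If $b=0$, then $\mu_k$ is an eigenvalue of $A$ whose eigenspace $N$ meets $L_k$ nontrivially. By the dimension formula, $N$ is not the dominant line $N_1$, and $(N\oplus N_1)\cap L_k$ is strictly larger than $N\cap L_k$. So $L_k$ contains a vector with Rayleigh quotient greater than $\mu_k$, which is impossible.

Conjugate $A$ by $\mathrm{diag}(R,I_k)$, where $R$ is an independent Haar orthogonal matrix. This preserves the law of $A$, leaves $A_{[k]}$ unchanged and rotates $b$ uniformly in $L_k^\perp$. Hence $b_{d-k}\ne0$ almost surely. Write

$$A_{[k+1]}=\begin{bmatrix}a&r^T\\ r&A_{[k]}\end{bmatrix},\qquad\text{so that}\quad r^Tz=b_{d-k}\ne0,$$

and let $(\xi,y)$ lie in the kernel of $A_{[k+1]}-\mu_kI$. Multiplying the lower block equation by $z^T$ gives $\xi=0$. Then $y$ is a multiple of $z$, and the first equation $r^Ty=0$ gives $y=0$. This completes the induction, so $A$ is almost surely admissible.

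By Property 1, the maximizers of $F_A$ are then nondegenerate, hence finite in number modulo $2\pi$. They depend only on the line $N_1$. Conditionally on $N_1$, the law of $A$ is invariant under orthogonal transformations of $N_1^\perp$. For each maximizer $\theta$, the matrix $W(\theta)^TAW(\theta)$ therefore has a Haar distributed eigenbasis, and its spectrum is that of $A$ with the largest eigenvalue removed. Applying this successively to $\Gamma_1,\dots,\Gamma_m$ proves Result 2.

## References

[1] D. Angeli, L. Praly, Stability robustness in the presence of exponentially unstable isolated equilibria, IEEE Trans. Automat. Control 56 (7) (2011) 1582–1592.

[2] E.R. Aragão-Costa, A.N. Carvalho, P. Marín-Rubio, G. Planas, Gradient-like nonlinear semigroups with infinitely many equilibria and applications to cascade systems, Topol. Methods Nonlinear Anal. 42 (2) (2013) 345–376.

[3] R. Chill, M.A. Jendoubi, Convergence to steady states in asymptotically autonomous semilinear evolution equations, Nonlinear Anal. 53 (2003) 1017–1039.

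[4] J.-P. Delmas, Performances analysis of a Givens parametrized adaptive eigenspace algorithm, Signal Processing 68 (1998) 87–105.

[5] S.-Z. Huang, P. Takáč, Convergence in gradient-like systems which are asymptotically autonomous and analytic, Nonlinear Anal. 46 (2001) 675–698.

[6] C. Jin, R. Ge, P. Netrapalli, S.M. Kakade, M.I. Jordan, How to escape saddle points efficiently, in: Proc. ICML, 2017.

[7] J.D. Lee, M. Simchowitz, M.I. Jordan, B. Recht, Gradient descent converges to minimizers, arXiv:1602.04915, 2016.

[8] E. Levin, J. Kileel, N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512, 2022.

[9] J. Lewowicz, Lyapunov functions and topological stability, J. Differential Equations 38 (1980) 192–209.

[10] S. Łojasiewicz, Ensembles semi-analytiques, IHES, Bures-sur-Yvette, 1965.

[11] I. Panageas, G. Piliouras, Gradient descent only converges to minimizers: non-isolated critical points and invariant regions, arXiv:1605.00405, 2016.

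[12] P.A. Regalia, An adaptive unit norm filter with applications to signal analysis and Karhunen–Loève transformations, IEEE Trans. Circuits and Systems 37 (5) (1990) 646–649.

[13] J. Welde, M.D. Kvalheim, V. Kumar, A compositional approach to certifying the almost global asymptotic stability of cascade systems, arXiv:2303.15535, 2023.

[14] P. Zgliczyński, Covering relations, cone conditions and the stable manifold theorem, J. Differential Equations 246 (2009) 1774–1819.
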